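# How Many Bars Does a Given Barcode Layer Determine?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study input layers that vectorize a persistence barcode by summing $N$ structure elements over its bars. Existing injectivity guarantees concern random or specially designed elements, whereas the elements in use are learned or placed on a grid. We ask what a *given* layer determines. For every analytic layer, we find the exact number $c$ of bars that it determines locally. The proof rests on Lovász's matroid parity theorem. For $2\le n\le c-2$, we then show that the layer determines almost every barcode with $n$ bars if and only if it does so for two bars, and we classify the layers that fail. Apart from explicit exceptions, *any* $2n+4$ exponential or Euclidean rational hat elements determine almost every barcode with $n$ bars, while $2n$ never do. A $20\times20$ persistence image determines almost every barcode with up to 198 bars. In contrast, rational hats in the 1-norm fail on two bars at every width.

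**Keywords:** Topological data analysis, persistent homology, structure elements, identifiability, matroid parity

## 1. Introduction

Persistent homology summarizes data by a barcode, a multi set of (birth, death) pairs. To use barcodes in a neural network, Hofer et al. (2019) sum $N$ parametrized *structure elements* over the bars and learn the parameters. They prove stability of this layer and leave open how $N$ should be chosen.

One basis for this choice is the information that the layer retains. The available results on this question hold for almost every choice of parameters, but they do not say which choices are exceptional. They therefore certify neither a trained layer, nor a layer initialized by clustering the data, nor a regular grid of Gaussians. We ask: *given a layer, with whatever parameters it has, how many bars does its output determine?*

Counting parameters suggests about $N/2$, but this can fail in three ways. Most elements may depend on a single quantity, such as the lifetime. The layer may take the same values, up to a constant, on two regions of the plane. Or it may see two coordinates without seeing how they are paired, as the Betti curve does with births and deaths. We show that, up to a margin of two bars, nothing else can go wrong.

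**Contributions.** *First*, we give an exact rank formula for every analytic layer and every number of bars (Theorem 6). *Second*, we classify the layers with global ambiguities and show that two bars suffice to detect them (Theorem 12). *Third*, we derive explicit criteria for exponential elements, rational hats and persistence images (Theorems 14, 16 and 17). We also obtain a converse: the function that a network computes determines the exponential elements it uses (Corollary 15).

**Organization.** Sections 2 and 3 cover background and related work. Section 4 develops the general theory, and Section 5 applies it to concrete elements. Section 6 discusses what remains open. Technical proofs are in Appendix A.

## 2. Background

**Barcodes and layers.** A barcode $\mathcal D$ is a finite multi set over $\Omega=\{(b,d):d>b\}$. A structure element is a continuous function on $\overline\Omega$ that vanishes on the diagonal. A layer $\Phi=(s_1,\dots,s_N)$ of *width* $N$ induces the vectorization
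$$\mathcal V(\mathcal D)=\sum_{x\in\mathcal D}\Phi(x).$$
We identify $\Omega$ with a connected open set $U\subset\mathbb R^2$, with coordinates $(\xi,\eta)$, by a fixed $C^1$ diffeomorphism. One choice is the birth-lifetime map $(b,d-b)$. Another is the stretched map of Hofer et al. (2019), which replaces a lifetime $\ell<\nu$ by $2\nu-\nu^2/\ell$ and has $U=\mathbb R^2$. We write
$$V_n:U^n\to\mathbb R^N,\qquad V_n(x_1,\dots,x_n)=\sum_i\Phi(x_i).$$

**Definition 1 (Analytic layer)** *An analytic layer is a real analytic map $\Phi:U\to\mathbb R^N$ whose image lies in no affine hyperplane.*

For structure elements, the last condition just means linear independence. For a subspace $K\subset\mathbb R^N$, the induced map $\Phi/K:U\to\mathbb R^N/K$ is again an analytic layer.

**Definition 2 (Determined barcode)** *A barcode with $n$ bars is determined by $\Phi$ if no other barcode with at most $n$ bars has the same vectorization.*

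"Almost every" refers to Lebesgue measure on $U^n$. The rank of an analytic matrix on $U^n$ is constant and maximal outside a closed null set. We call a tuple *generic* if it avoids these sets for the matrices under consideration. An upper bound on such a rank that holds on a nonempty open set holds everywhere.

**Tangent planes.** Let $T_x=\operatorname{im}d\Phi_x$ and $H_x=d^2\Phi_x$. Let $O_x$ be the span of $T_x$ and the values of $H_x$, so that $\dim O_x\le5$. As $x$ ranges over any nonempty open set, the spaces $T_x$ span $\mathbb R^N$.

A *plane* is a two-dimensional linear subspace, and planes are *independent* if their sum is direct. Where $T_x$ is a plane, we regard $H_x$ as a bilinear map on $T_x$ through $d\Phi_x$. A *ruling* at $x$ is a nonzero $a\in T_x$ with $H_x(a,\cdot)\subset T_x$. The layer is *developable* if the generic $T_x$ is a plane containing a ruling. This is a rank condition, so it suffices to check it on an open set.

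**Two tools.** We use the following published results.

**Theorem 3 (Lovász, 1980a)** *Let $p$ be the largest number of independent planes in a finite family of planes. There are subspaces $K$ and $A_1,\dots,A_k\supset K$ such that each plane of the family meets $K$ nontrivially or lies in some $A_i$, and*
$$p=\dim K+\sum_i\left\lfloor\tfrac12\dim(A_i/K)\right\rfloor.$$

**Theorem 4 (Ax, 1971)** *Let $f_1,\dots,f_k$ be analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

## 3. Related work

**Injective sum pooling.** Amir et al. (2023) show that $4n+1$ analytic ridge features separate all planar multi sets of size at most $n$, for almost every choice of parameters. They prove a similar result for Gaussians. For polynomial families, the results of Dym and Gortler (2025) separate generic inputs with $2n+1$ generically chosen features. These arguments choose each new feature so that it reduces the set of remaining collisions, and hence do not apply to a prescribed layer. We also allow a null set of inputs, but we remove the genericity assumption on the layer at a cost of three elements. For prescribed power sums on the line, the analogous question is raised by Melánová et al. (2021).

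**Secant varieties.** If each bar carried an unknown weight, our problem would concern secant varieties. Their dimension is governed by spans of tangent spaces (Terracini, 1911). Their identifiability is studied by Chiantini and Ciliberto (2002) and by Massarenti and Mella (2024), who derive it from non-defectivity and a non-degenerate Gauss map. That setting is algebraic and has three unknowns per bar, so it requires width about $3n$. Our Lemma 9 is a variant of the stationarity arguments of Ådlandsvik (1987) and Taveira Blomenhofer and Casarotti (2023).

**Translation manifolds and matroid parity.** Comparing two additive parametrizations of one manifold goes back to Lie and Wirtinger, who treat sums of curves (see Little, 1983). The facts in Lemma 8 are classical surface geometry. Lovász (1980b) applied Theorem 3 to the pinning of planar frameworks, where each point also contributes two linear conditions. We are not aware of an earlier application to sum pooling.

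## 4. What an analytic layer determines

We first count the bars that a layer determines locally, and then turn to global ambiguities.

### 4.1. The capacity of a layer

**Definition 5 (Capacity)** *A subspace of $\operatorname{span}(s_1,\dots,s_N)$ is univariate if $df\wedge dg\equiv0$ for all its members $f,g$. Let $m$ be the largest dimension of a univariate subspace. The capacity of $\Phi$ is*
$$c=\min\{\lfloor N/2\rfloor,\;N-m\}.$$

Near a generic point, the members of a univariate subspace are functions of one coordinate.

**Theorem 6 (Rank of a layer)** *For every analytic layer and every $n$, the generic rank of $V_n$ is*
$$R_n=\min\{2n,\;N,\;n+N-m\}.$$
*Hence, for $n\le c$, the map $V_n$ is injective near almost every point. For $n>c$, almost every barcode with $n$ bars can be deformed continuously without changing its vectorization.*

**Proof** The image of $dV_n$ is $T_{x_1}+\dots+T_{x_n}$. A univariate subspace of dimension $m$ contributes rank at most $n$, and the other coordinates contribute at most $N-m$. This proves the upper bound.

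We claim that there are $c$ independent tangent planes. Assume not. Then $c\ge1$, so $m<N$ and $U'=\{x:\dim T_x=2\}$ has full measure. Apply Theorem 3 to the planes at a finite set $Z\subset U'$, obtaining $p<c$.

We may discard each $A_i$ with $\dim(A_i/K)\le1$, because its planes meet $K$. At most $N$ subspaces remain. None equals $\mathbb R^N$, as this would give $p\ge\lfloor N/2\rfloor$. Also, $\dim K<N-m$. After enlarging these spaces, we obtain a subspace $K$ of dimension $N-m-1$ and hyperplanes $A_1,\dots,A_N$ such that each $x\in Z$ satisfies
$$T_x\cap K\ne0\quad\text{or}\quad T_x\subset A_i\text{ for some }i.\tag{1}$$

For fixed $x$, Eq. (1) is a closed condition on a compact product of Grassmannians. By the finite intersection property, one choice of $(K,A_1,\dots,A_N)$ works for all $x\in U'$. However, the annihilator of $K$ has dimension $m+1$ and is not univariate, so the first alternative holds only on a null set. The second also holds only on a null set, by Definition 1. This contradiction proves the claim.

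Thus $R_n=2n$ for $n\le c$. Since the $T_x$ span $\mathbb R^N$, we also have $R_{n+1}\ge\min\{N,R_n+1\}$. Together, these facts give the lower bound for all $n$. The remaining statements follow from the constant rank theorem. ■

In particular, $c$ is the largest number of independent tangent planes, and $c$ generic tangent planes are independent. Taking the quotient by $t$ generic tangent planes therefore lowers the capacity by at most $t$. Taking the quotient by a line lowers it by at most one: if the line lies in the sum of the planes, omit a plane in which it has a nonzero component.

### 4.2. Two sources of ambiguity

**Definition 7 (Repeating and splitting layers)** *A layer repeats if $\Phi\circ g-\Phi$ is constant for some analytic diffeomorphism $g\ne\mathrm{id}$ between connected open subsets of $U$. It splits if $\Phi=\alpha(u)+\beta(v)$ in some local analytic chart $(u,v)$.*

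A repeating layer confuses $\{x,g(x')\}$ with $\{g(x),x'\}$. A splitting layer confuses $\{(u,v),(u',v')\}$ with $\{(u,v'),(u',v)\}$. In both cases, a nonempty open set of two-bar barcodes is not determined.

To describe a general ambiguity, let $B\subset U^n$ be a product of discs on which $V_n$ is an immersion. An *exchange* is an analytic local diffeomorphism $y:B\to U^n$ with $V_n\circ y=V_n$. At each $x\in B$, the map $dV_n$ identifies the tangent space of $B$ with
$$W=\bigoplus_iT_{x_i}=\bigoplus_jT_{y_j}.$$
Let $\pi_i$ and $P_j$ be the projections belonging to these two decompositions. They are the differentials of $\Phi(x_i)$ and $\Phi(y_j)$. Differentiating $V_n\circ y=V_n$ twice gives
$$\sum_iH_{x_i}(\pi_iw,\pi_iw')\equiv\sum_jH_{y_j}(P_jw,P_jw')\pmod W.\tag{2}$$
By shrinking $B$, we may always assume that both $x$ and $y(x)$ are generic.

### 4.3. Classification

We need four lemmas, which are proved in Appendix A.1.

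**Lemma 8** *Let $\Phi$ be an analytic layer whose generic tangent space is a plane.*

*(a) If $O_x\subset T_x+K$ on a nonempty open set, then $N\le\dim K+2$.*

*(b) If $N\ge4$ and $\Phi$ is not developable, then $\dim O_x\ge4$ for generic $x$.*

*(c) If $T_x$ is a plane and $\dim O_x\ge4$, then at most two directions $a\in T_x$ satisfy $\dim(T_x+H_x(a,\cdot))\le3$.*

*(d) Let $\Phi$ be developable with $c\ge2$. On a dense open set, the ruling is unique up to scale and has local analytic representatives $\delta$ with $T_x=\mathbb R\delta(x)+\operatorname{im}d\delta_x$. Moreover, $\Phi$ does not split.*

**Lemma 9** *Fix a subspace $L\subset\mathbb R^N$, and let $\kappa(t)$ be the generic dimension of $L\cap(T_{z_1}+\dots+T_{z_t})$. If $\kappa(t)>0$, then $\kappa$ is strictly increasing on $\{t,\dots,c\}$. In particular, $\kappa(t)=0$ for $t\le c-\dim L$.*

**Lemma 10** *If $n\le c-2$, then $O_{x_1}\cap(T_{x_1}+\dots+T_{x_n})=T_{x_1}$ for generic $x\in U^n$.*

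**Lemma 11** *Let $y$ be an exchange of $n\ge2$ bars. Suppose that some $\Phi/K$ is developable, with capacity at least $n$ and width at least $2n+1$. Then, on a nonempty open subset of $B$, the planes $T_{y_j}$ are a permutation of the planes $T_{x_i}$.*

**Theorem 12 (Two bars decide)** *Let $\Phi$ be an analytic layer of capacity $c$, and let $2\le n\le c-2$. The following are equivalent.*

*(i) Almost every barcode with $n$ bars is determined.*

*(ii) Almost every barcode with two bars is determined.*

*(iii) The layer neither repeats nor splits.*

**Proof** It suffices to prove (i) $\Leftrightarrow$ (iii), since (ii) is the case $n=2$. If (iii) fails, add $n-2$ arbitrary bars to the examples after Definition 7 to see that (i) fails. Conversely, assume that (i) fails.

*Step 1: There is an exchange that is not a permutation.* Let $G\subset U^n$ be the open set on which $V_n$ is an immersion. It has full measure by Theorem 6. Since $\Phi$ is locally Lipschitz, the set
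$$S=V_n(U^n\setminus G)\cup\bigcup_{k<n}V_k(U^k)$$
has zero $2n$-dimensional Hausdorff measure. As $V_n$ is locally bi-Lipschitz on $G$, the set $G\cap V_n^{-1}(S)$ is null. Hence a non-null set of points $x\in G$ have a partner $x'\in G$ that has the same image and is not a permutation of $x$.

Cover these pairs by countably many sets $B\times B'\subset G\times G$, where $B$ and $B'$ are products of discs with two properties. First, no point of $B'$ is a permutation of a point of $B$. Second, for some linear $\Lambda:\mathbb R^N\to\mathbb R^{2n}$, the map $\Lambda V_n|_{B'}$ is a diffeomorphism whose image contains $\Lambda V_n(B)$. For one of these sets,
$$y=(\Lambda V_n|_{B'})^{-1}\circ\Lambda V_n$$
satisfies $V_n\circ y=V_n$ on a non-null subset of $B$. By analyticity, it does so on all of $B$. Since $V_n$ is an immersion there, $y$ is an exchange.

*Step 2: We have $\pi_kP_j\pi_i=0$ whenever $i\ne k$.* Suppose not. After relabeling and shrinking $B$, the map $A=\pi_2P_j|_{T_{x_1}}$ vanishes nowhere. Put $A'=\pi_1P_j|_{T_{x_2}}$. The right side of Eq. (2) has the same value at $(P_jw,w')$ and at $(w,P_jw')$. The left side therefore gives
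$$H_{x_2}(Aw,w')\equiv H_{x_1}(w,A'w')\pmod W\tag{3}$$
for $w\in T_{x_1}$ and $w'\in T_{x_2}$. The conclusion of Lemma 11 would make $A$ vanish somewhere, so no quotient satisfies its hypotheses. In particular, $\Phi$ is not developable.

If $A$ had rank two on an open set, Eq. (3) would give $O_{x_2}\subset O_{x_1}+W$. Fix all points except $x_2$ and apply Lemma 8(a) with $K=O_{x_1}+T_{x_3}+\dots+T_{x_n}$. This yields $N\le2n+3$, contrary to $N\ge2c$. The same argument applies to $A'$. We may thus write
$$Aw=\lambda(w)a_2,\qquad A'w'=\lambda'(w')a_1.$$

At generic points, $a_2$ is not a ruling, so Lemma 10 gives $H_{x_2}(a_2,\cdot)\not\subset W$. By Eq. (3), $A'\ne0$, and $H_{x_1}(a_1,\cdot)$ and $H_{x_2}(a_2,\cdot)$ span the same line modulo $W$. Using Lemma 10 again, the spaces
$$E_i=T_{x_i}+H_{x_i}(a_i,\cdot),\qquad i=1,2,$$
have dimension three and satisfy $E_2\subset E_1+W$. By Lemma 8(b,c), each $x_i$ allows at most two directions $a_i$. Continuity shows that $E_i$ depends on $x_i$ only.

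Now fix $x_1$ and put $K=E_1$. For fixed $x_2$, the layer $\Phi/(K+T_{x_2})$ has capacity at least $c-3\ge n-1$. In this quotient, the image $L$ of $E_2$ has dimension at most one. It lies in the sum of the tangent planes at $x_3,\dots,x_n$ for an open set of these points. Lemma 9 gives $L=0$.

Hence $H_{x_2}(a_2,\cdot)\subset T_{x_2}+K$ for all $x_2$ in a disc, and $\Phi/K$ is developable. Its capacity is at least $c-2\ge n$, and its width is $N-3\ge2n+1$. So it satisfies the hypotheses of Lemma 11, a contradiction.

*Step 3: The layer repeats or splits.* By Step 2, $P_j$ restricts to a projection on each $T_{x_i}$. The ranks of these restrictions are constant on $B$ and sum to two.

Suppose that some $P_j$ has rank one on both $T_{x_i}$ and $T_{x_k}$. Move $x_i$ and $x_k$ along short lines, with parameters $u$ and $v$, in directions that $P_j$ does not annihilate. Then $Y=\Phi(y_j)$ satisfies $0\ne Y_u\in T_{x_i}$ and $0\ne Y_v\in T_{x_k}$. Thus $(u,v)\mapsto y_j$ is a chart, and $Y_{uv}\in T_{x_i}\cap T_{x_k}=0$. The layer splits.

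Otherwise, $P_j=\pi_j$ for all $j$ after relabeling. Then $y_j=g_j(x_j)$ for local diffeomorphisms $g_j$, and $\Phi\circ g_j-\Phi$ is constant. Since $y$ is not a permutation, some $g_j$ is not the identity. The layer repeats. ■

## 5. From the classification to concrete layers

Throughout this section, $n\ge2$. All layers below tend to zero at the point at infinity of the one-point compactification $S^2$ of $U$. They are also analytic outside a closed null set. This gives a common lower bound.

**Lemma 13** *If such a layer has width $N\le2n$, then almost no barcode with $n$ bars is determined.*

**Proof** The rank of $V_n$ is constant near almost every $x$. If it is below $2n$, then $x$ is not determined. Otherwise $N=2n$, and $V_n$ extends to a continuous map $(S^2)^n\to\mathbb R^{2n}\subset S^{2n}$. This map is not surjective, so it has degree zero. If $x$ were determined, its fiber would consist of its $n!$ permutations. Permuting planar factors preserves orientation, so the degree would be $\pm n!$. ■

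### 5.1. Exponential structure elements

In stretched coordinates, these are $s_k=e^{-Q_k}$ with
$$Q_k=\sigma_{k,0}^2(\xi-\mu_{k,0})^2+\sigma_{k,1}^2(\eta-\mu_{k,1})^2,\qquad\sigma_{k,0},\sigma_{k,1}\ne0.$$

**Theorem 14** *Distinct exponential elements form an analytic layer, and $m$ is the largest number of mutually proportional exponents. Suppose that $m=1$, as is the case for distinct centers, and that $N\ge2n+4$. Then almost every barcode with $n$ bars is determined if and only if*

*(E1) the centers do not lie on one horizontal or one vertical line, and*

*(E2) $1,Q_1,\dots,Q_N$ span a space of dimension at least four.*

**Proof** see Appendix A.2

For isotropic elements, (E1) and (E2) together just say that the centers are not collinear. The rank formula also shows that a task-specific representation is determined by the function that was learned.

**Corollary 15** *Consider two layers, each with at most $n$ exponential elements that have distinct centers. Suppose that $F=\phi\circ\mathcal V=\phi'\circ\mathcal V'$ on barcodes with $n$ bars, for arbitrary maps $\phi,\phi'$. Then, near almost every such barcode, $F$ is a function of the outputs of the elements common to both layers.*

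**Proof** The union of the layers has width $M\le2n$ and $m\le2$, so $R_n=M$. Near a generic barcode, its outputs are therefore part of a coordinate system. In these coordinates, $F$ is independent of every coordinate that is missing from either layer. ■

### 5.2. Rational hat structure elements

The experiments of Hofer et al. (2019) use elements of the form
$$s_k(x)=\frac1{1+\|x-\mu_k\|_q}-\frac1{1+\big|r_k-\|x-\mu_k\|_q\big|},\qquad r_k>0,$$
again in stretched coordinates. Here the choice of the norm is decisive.

**Theorem 16** *(a) For $q=1$, every layer of rational hats leaves a nonempty open set of two-bar barcodes undetermined.*

*(b) Let $q=2$ and $N\ge2n+4$, and assume distinct centers and radii $r_k\ne2$. Then almost every barcode with $n$ bars is determined if and only if the centers are not collinear.*

**Proof** For (a), take a rectangle that avoids the horizontal and vertical lines through the centers. There, each $\|x-\mu_k\|_1$ depends only on $u=\xi+\eta$ or only on $v=\xi-\eta$. Hence $\Phi=\alpha(u)+\beta(v)$, and two nearby bars can swap their $v$-coordinates. For (b), see Appendix A.3. ■

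### 5.3. Persistence images

Consider a $k\times k$ Gaussian persistence image (Adams et al., 2017), weighted by lifetime. In birth-lifetime coordinates, it is the layer $\Phi=f(\xi)h(\eta)^\top$. The entries of $f(\xi)$ and $h(\eta)/\eta$ are the masses that Gaussians centered at $\xi$ and $\eta$ give to the pixel intervals.

**Theorem 17** *If $k^2\ge2n+4$, this layer determines almost every barcode with $n$ bars.*

**Proof** see Appendix A.4

Thus a $20\times20$ image determines almost every barcode with up to 198 bars. By Lemma 13, it determines almost none with 200 or more.

## 6. Discussion

**Choosing the width.** For exponential elements and Euclidean hats, about two elements per bar are necessary and sufficient to determine almost every barcode. The conditions on the parameters can be checked after training. A splitting layer, on the other hand, cannot be repaired by adding elements that split in the same chart.

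**Open problems.** Theorem 12 does not cover $n=c-1$ or $n=c$. For the concrete layers, this leaves the widths $2n+1$, $2n+2$ and $2n+3$ undecided. We do not know whether the condition $r_k\ne2$ in Theorem 16 is needed. Finally, our results concern exact outputs. How well the recovery is conditioned, and how training changes this, are separate questions.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 8 to 11

**Proof of Lemma 8** (a) On a disc where $T_x+K$ has constant dimension, derivatives of its sections stay in it. It is therefore a constant subspace, and hence equals $\mathbb R^N$.

(b) By (a), the generic dimension of $O_x$ is at least three. Suppose that it is three. Locally, write $\Phi_{kl}\equiv h_{kl}e\pmod{T_x}$, where subscripts on $\Phi$ and $e$ denote partial derivatives. Symmetry of third derivatives gives $h_{k1}e_2\equiv h_{k2}e_1\pmod{O_x}$ for $k=1,2$. As $\Phi$ is not developable, $\det h\ne0$ generically. So $e_1,e_2\in O_x$, the space $O_x$ is locally constant, and $N=3$.

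(c) Modulo $T_x$, the map $H_x$ has two non-proportional scalar components $h,h'$. Each direction in question solves $\det(ha,h'a)=0$. This is a nonzero quadratic equation in $a$.

(d) By (a), the ruling is generically unique up to scale. It spans the kernel of an analytic matrix of constant rank, so it has local analytic representatives $\delta$. The ruling condition gives $\operatorname{im}d\delta_x\subset T_x$. The line $\mathbb R\delta$ is constant on no open set, because two generic tangent planes are independent. This proves the formula for $T_x$.

Suppose also that $\Phi=\alpha(u)+\beta(v)$. Modulo $T_x$, the form $H_x$ has rank one and vanishes on $(\partial_u,\partial_v)$. So one coordinate direction is the ruling on an open set, say $\delta=\beta'(v)$. Then $T_x=\langle\beta'(v),\beta''(v)\rangle$ does not depend on $u$, and so it contains $\alpha''(u)$. Hence $O_x=T_x$, contrary to (a). ■

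**Proof of Lemma 9** Let $1\le t<c$, and let $X$ be a sum of $t-1$ generic tangent planes. For generic $z,z'$, the spaces $X+T_z$ and $X+T_{z'}$ intersect in $X$. Intersecting them with $L$ gives
$$2\kappa(t)\le\kappa(t-1)+\kappa(t+1).$$
So $\kappa$ is convex and integer-valued on $\{0,\dots,c\}$, with $\kappa(0)=0$ and $\kappa\le\dim L$. Both claims follow. ■

**Proof of Lemma 10** For generic $x_1$, apply Lemma 9 to $\Phi/T_{x_1}$, which has capacity at least $n+1$, and to $L=O_{x_1}/T_{x_1}$. We must show that $\kappa(n-1)=0$. Otherwise, $\dim L\le3$ forces
$$\dim L=3,\qquad\kappa(n-1)=1,\qquad\kappa(n)=2.$$
The quotient of $\Phi$ by $n$ generic tangent planes then has width at least four, and its generic $O_x$ has dimension three. By Lemma 8(b), it is developable.

Let $W=T_{x_1}+\dots+T_{x_n}$ be generic. The plane $L'=(O_{x_1}+W)/W$ meets the image of a further generic $T_z$ in a line $L_z$. Since $\Phi/(T_{x_2}+\dots+T_{x_n}+T_z)$ is developable, $H_{x_1}$ is degenerate as a form with values in $L'/L_z$. Three generic points $z$ give three distinct lines, because $n+2$ generic planes are independent.

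We obtain a two-dimensional space of binary quadratic forms with three pairwise non-proportional degenerate members. The determinant then vanishes on this whole space. This is impossible, since the determinant is a non-degenerate quadratic form on the three-dimensional space of symmetric $2\times2$ matrices. ■

**Proof of Lemma 11** After shrinking $B$, the quotient map is injective on $W$. We may therefore replace $\Phi$ by $\Phi/K$. Since the width exceeds $2n$, Lemma 8(a) shows that, generically, no $O_{x_i}$ or $O_{y_j}$ lies in $W$. Computing the radical of the form in Eq. (2) from each side gives
$$X:=\bigoplus_i\mathbb R\delta(x_i)=\bigoplus_j\mathbb R\delta(y_j).$$
Write $\delta(y_j)=\sum_ip_i\delta(x_i)$ and differentiate:
$$d(\delta(y_j))\equiv\sum_ip_i\,d(\delta(x_i))\pmod X.$$
By Lemma 8(d), the left side has rank one, and the rank of the right side is the number of nonzero $p_i$. So, locally, $\delta(y_j)=p_i\delta(x_i)$ for a single $i$. The formula in Lemma 8(d) now gives $T_{y_j}=T_{x_i}$. ■

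### A.2. Proof of Theorem 14

*Capacity.* Exponentials of polynomials that are distinct modulo constants are linearly independent over $\mathbb R[\xi,\eta]$. Hence $\Phi$ is an analytic layer. Elements with proportional exponents span a univariate space.

Conversely, order polynomials modulo constants lexicographically by their coefficients. A univariate space has a basis with distinct leading exponents. If two basis members $f,g$ have leading exponents $Q,Q'$, the leading term of $df\wedge dg=0$ gives $dQ\wedge dQ'=0$. Then $Q'$ is constant on the level ellipses of $Q$, so it is proportional to $Q$. This proves the formula for $m$. From now on, $m=1$ and $c=\lfloor N/2\rfloor\ge n+2$.

*Single bars.* If (E1) fails, $\Phi$ is invariant under a reflection. If (E2) fails, $\Phi$ is a function of $(Q_1,Q_2)$, and $Q_2$ takes each non-extreme value at least twice on a level ellipse of $Q_1$. In both cases, almost no single bar is determined, and hence almost no barcode with $n$ bars.

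Assume (E1) and (E2), and let two distinct points $(\xi,\eta)$ and $(\xi',\eta')$ have the same image. The vector
$$(\xi^2-\xi'^2,\ \xi-\xi',\ \eta^2-\eta'^2,\ \eta-\eta')$$
annihilates the non-constant coefficients of every $Q_k$. By (E2), it is unique up to scale. By (E1), $\xi\ne\xi'$ and $\eta\ne\eta'$. So the vector fixes the midpoint and the direction of the pair, and all such points lie on one line. Almost every single bar is therefore determined. By Theorem 12, it remains to exclude repeating and splitting.

*The layer does not repeat.* Suppose that $s_k\circ g=s_k+C_k$ for all $k$. There is a nontrivial relation $\sum\lambda_kQ_k=\text{const}$, and it involves at least two indices. Substituting $Q_k\circ g=Q_k-\log(1+C_ke^{Q_k})$ and differentiating gives
$$\sum_k\lambda_k\frac{C_ke^{Q_k}}{1+C_ke^{Q_k}}\,dQ_k=0.$$
This identity extends meromorphically to $\mathbb C^2$. If $\lambda_kC_k\ne0$, the $k$-th term has a pole along a smooth conic $\{Q_k=t\}$ with $t\ne0$. No other exponent is constant on this conic, so the pole cannot cancel.

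Thus $Q_k\circ g=Q_k$ for two indices, and $g$ is algebraic. For any $l$, differentiating $s_l\circ g=s_l+C_l$ shows that $e^{Q_l-Q_l\circ g}$ is algebraic. Its exponent is algebraic too, so it is a constant $C$. Then $(C-1)s_l=C_l$, which forces $C_l=0$. Hence $\Phi\circ g=\Phi$, and $g=\mathrm{id}$ by the result for single bars.

*The layer does not split.* Suppose that $s_k=\alpha_k(u)+\beta_k(v)$. Since $m=1$, at most one $\alpha_k$ is constant. Discard that element, and shrink the chart so that no $\alpha_k'$ vanishes. The remaining layer $\Psi$ has width at least seven and capacity at least three. By Lemma 8(d), it is not developable.

By Lemma 8(b), the equation $\Psi_{uv}=0$ is generically the only linear relation among the five partial derivatives of $\Psi$ of orders one and two in $(\xi,\eta)$. After dividing the $k$-th components by $s_k$, these derivatives become polynomials. The relation can therefore be scaled to have polynomial coefficients. Its second-order part is proportional to the symmetric product of $\partial_u$ and $\partial_v$. So the direction of $\partial_u$ solves a quadratic equation with polynomial coefficients. We shrink the chart so that these coefficients have no common zero.

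Along a curve $u=\text{const}$, let $\mathbb K=\mathbb C(\xi(v),\eta(v))$. Put $D_k=Q_k-Q_1$. On this curve,
$$e^{D_k}=\frac{\alpha_1'(u)}{\alpha_k'(u)}\cdot\frac{\partial_uQ_k}{\partial_uQ_1}$$
is algebraic over $\mathbb K$. Suppose that $dD_k\wedge dD_l\ne0$ at a point of the curve. Since $\mathbb K$ has transcendence degree at most two, Theorem 4 makes a nontrivial rational combination of $D_k$ and $D_l$ constant on the curve. The curve is then algebraic, so $\mathbb K$ has transcendence degree one. Theorem 4 now makes both $D_k$ and $D_l$ constant on the curve, a contradiction.

Hence all $D_k$ are locally functions of $D_2$. In the chart $(s_1,D_2)$, we get $\Psi=s_1\gamma(D_2)$ for a curve $\gamma$. This is developable, with ruling $\partial_{s_1}$, which is a contradiction. ■

### A.3. Proof of Theorem 16(b)

Collinear centers give a reflection symmetry, so assume that the centers are not collinear. Put $\rho_k=\|x-\mu_k\|_2$. Removing the centers and the circles $\rho_k=r_k$ divides the plane into open *cells*. On each cell, $s_k=h_k(\rho_k)$ with
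$$h_k(\rho)=\frac1{1+\rho}-\frac1{1\pm(r_k-\rho)}.$$
This function has simple poles at $-1$ and $r_k\pm1$, with residues of modulus one. As $r_k\ne2$, the poles are not symmetric about zero. So the even part $e_k$ and the odd part $o_k$ of $h_k$ are both non-constant. Also, $h_k'(\rho)/\rho\to\infty$ as $\rho\to0$.

Products of distinct $\rho_k$ are linearly independent over $\mathbb R(\xi,\eta)$, since the $\rho_k^2$ are distinct irreducible polynomials. For analytic continuation, we use $z=\xi+i\eta$ and $\zeta=\xi-i\eta$, so that $\rho_k^2=(z-\mu_k)(\zeta-\bar\mu_k)$.

*On each cell, $m=1$.* For $f=\sum a_ks_k$ and $g=\sum b_ks_k$, the $\rho_k\rho_l$-component of $df\wedge dg$ is
$$(a_kb_l-a_lb_k)\,o_k'o_l'\,d\rho_k\wedge d\rho_l.$$
It vanishes for all $k,l$ only if the coefficient vectors are proportional. Hence a generic tangent plane in any cell meets a given subspace of codimension at least two trivially. Choosing planes successively, we see that $V_n$ is an immersion almost everywhere.

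*On each cell, no quotient of width three is developable.* After relabeling, such a quotient has components $f_k=s_k+\sum_{l>3}a_{kl}s_l$ for $k=1,2,3$. Let $J_{kl}$ be the Jacobian of $(f_k,f_l)$ with respect to $(z,\zeta)$. If the quotient is developable, its Gauss map has rank at most one. Since all functions are algebraic,
$$\Gamma(J_{23},J_{31},J_{12})=0$$
for an irreducible homogeneous polynomial $\Gamma\in\mathbb C[X_1,X_2,X_3]$.

Continue this identity to $z\to\mu_1$, with $\zeta$ generic. Then $\partial_zs_1\to\infty$ and $\partial_\zeta s_1/\partial_zs_1\to0$, while the other elements stay regular. Dividing the Jacobians by $\partial_zs_1$ gives $\Gamma(0,-\partial_\zeta f_3,\partial_\zeta f_2)=0$ on the line $z=\mu_1$. There, $\partial_\zeta f_2$ involves $\sqrt{\zeta-\bar\mu_2}$ but not $\sqrt{\zeta-\bar\mu_3}$, and the reverse holds for $\partial_\zeta f_3$. So their ratio is not constant, and $X_1$ divides $\Gamma$. Irreducibility gives $J_{23}=0$, contrary to $m=1$.

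*Reduction to repeating or splitting.* Suppose that a non-null set of barcodes is not determined. Step 1 of Theorem 12 applies, because $\Phi$ is locally Lipschitz and the cells have full measure. In Step 2, Eq. (3) with $A\ne0$ would make $\Phi/K$ developable on the cell of $x_2$, for $K=O_{x_1}+T_{x_3}+\dots+T_{x_n}$. This space has codimension at least three, which we have just excluded. Step 3 is local. So $\Phi$ splits within a cell or repeats between open subsets of cells.

*The layer does not split.* The first four elements are not developable. By Lemma 8(b), the operator $\mathcal L=\partial_u\partial_v$ of a splitting can therefore be scaled to have coefficients in $\mathbb K=\mathbb R(\xi,\eta,\rho_1,\dots,\rho_4)$. For $k>4$, the two summands of
$$\mathcal Le_k(\rho_k)+\mathcal Lo_k(\rho_k)=0$$
lie in $\mathbb K$ and $\rho_k\mathbb K$, so both vanish. Since $e_k'$ and $o_k'$ are not proportional, the chain rule gives $\partial_u\rho_k\cdot\partial_v\rho_k=0$. Thus each $\rho_k$ with $k>4$ depends only on $u$ or only on $v$. As $N\ge8$, two of them are functionally dependent. This is impossible for distinct centers.

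*The layer does not repeat.* If $s_k\circ g=s_k+C_k$ for all $k$, then locally $\rho_k^2\circ g=\psi_k(\rho_k^2)$ with $\psi_k$ algebraic and non-constant. Choose a nontrivial relation $\sum\lambda_k\rho_k^2=\text{const}$. It involves at least two indices, and it implies $\sum\lambda_k\psi_k(\rho_k^2)=\text{const}$.

For fixed $\zeta$, the finite singularities of the $k$-th term lie at $z=\mu_k+t/(\zeta-\bar\mu_k)$, with $t$ in a finite set. For generic $\zeta$, these points differ for different $k$ and cannot cancel. Hence $\psi_k$ is a polynomial whenever $\lambda_k\ne0$. Applying this to $g^{-1}$ as well shows that $\psi_k(t)=at+b$.

Let $\tilde h_k$ be the profile on the target cell. Then $\tilde h_k(\sqrt{a\rho^2+b})=h_k(\rho)+C_k$. Since $\tilde h_k$ is not even, the square root is rational in $\rho$, so $b=0$. Comparing residues gives $a=1$. Thus $g$ preserves the distances to two centers, and is either the identity or the reflection in the line through them. For a center $\mu_l$ off this line, the reflection would not make $\rho_l\circ g$ a function of $\rho_l$. Hence $g=\mathrm{id}$. ■

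### A.4. Proof of Theorem 17

We have $k\ge3$. The entries of $f$ are linearly independent, as are those of $h$, because Gaussian convolution is injective. So $\Phi$ is an analytic layer of width $k^2$.

*Capacity.* Translate the coordinates to a point where the Wronskians of $f$ and $h$ are nonzero. Every nonzero combination of pixels then has a lexicographically lowest Taylor monomial $\xi^i\eta^j$ with $0\le i,j<k$. A univariate space of dimension $m$ contains $m-1$ functions that vanish at this point and have distinct lowest monomials. Their Jacobians vanish, so the exponents $(i,j)$ lie on one ray. Hence $m\le k$ and $c=\lfloor k^2/2\rfloor$.

*The layer does not split.* Generically, $f,f',f''$ are independent, and so are $h,h',h''$. Hence $\dim O_x=5$, whereas a splitting gives $\dim O_x\le4$ on an open set.

*The layer does not repeat.* Suppose that $f(\xi')h(\eta')^\top-f(\xi)h(\eta)^\top=C$ on an open set, where $(\xi',\eta')=g(\xi,\eta)$. If $C\ne0$, then at each point $f(\xi)\in\operatorname{im}C$ or $h(\eta)\in\operatorname{im}C^\top$. This is impossible, since $\operatorname{rank}C\le2<k$. So $C=0$, which gives $f(\xi')\parallel f(\xi)$ and $h(\eta')\parallel h(\eta)$. The ratio of the masses of two adjacent intervals is strictly monotone in the center of a Gaussian. Hence $g=\mathrm{id}$, and Theorem 12 applies. ■
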